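# Approximation Schemes for Metric Min-Sum Partitioning: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider partitioning a finite metric space into clusters of given sizes, so as to minimize the total distance between clusters that are adjacent in a given pattern graph. Loops are allowed, so min-sum clustering, minimum bisection and minimum $k$-cut are special cases. The number of clusters may be part of the input. For every hereditary class of patterns we determine whether the problem has a polynomial time approximation scheme, has only a quasi-polynomial one (assuming the randomized Exponential Time Hypothesis), or is NP-hard to approximate within some constant. The algorithms apply more generally to metric quadratic assignment. For example, that problem has a quasi-polynomial approximation scheme whenever the flow graph has linear minimum degree or bounded independence number. The scheme becomes polynomial if the graph also has bounded VC dimension.

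## 1 Introduction

**Problem statement and motivation.** Fernandez de la Vega, Karpinski, Kenyon and Rabani [8] proved that metric min-sum $k$-clustering has a polynomial time approximation scheme (PTAS) for fixed $k$. Metric minimum bisection also has one [7]. Each proof is tailored to its objective, and some very similar objectives are hard. This paper determines when the triangle inequality is enough to give an approximation scheme.

A *pattern* is a graph $H$, possibly with loops. Let $\mathcal H$ be a class of patterns that is *hereditary*, that is, closed under induced subgraphs. An instance of Min-Sum $\mathcal H$-Partition consists of a pattern $H\in\mathcal H$, an $n$-point metric space $(V,\delta)$, and sizes $n_i$, $i\in H$, that sum to $n$. We must partition $V$ into clusters $C_i$ with $|C_i|=n_i$. A pair of points $x\in C_i$, $y\in C_j$ costs $\delta(x,y)$ if $ij$ is an edge of $H$, and nothing otherwise. The pattern with $k$ isolated loops gives min-sum $k$-clustering (for fixed $k$ the sizes can be enumerated). A single edge gives bisection, and a matching gives a capacitated median problem.

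This is a case of *metric quadratic assignment*. There we are given a symmetric non-negative *flow matrix* $A$ on a set $U$ of $n$ vertices, and we seek a bijection $\pi:U\to V$ that minimizes
$$\mathrm{cost}(\pi)=\sum_{\{u,v\}}A_{uv}\,\delta(\pi u,\pi v).$$
The flow graph of a partition instance is obtained by replacing each vertex $i$ of $H$ with $n_i$ copies.

**Our results.** Call a set of pairwise non-adjacent vertices *private* if each member has a neighbor that is adjacent to no other member. A looped vertex counts as its own neighbor. Let $\mu(H)$ be the size of a largest private set. We also name three kinds of patterns:

- The *idle loop* is a looped vertex together with an isolated loopless vertex.
- The *idle edge* is an edge together with an isolated vertex, with no loops.
- A *double clique* is a pattern whose vertices are all looped and can be covered by two cliques.

Our main result, Theorem 16, places every hereditary class $\mathcal H$ in one of three cases.

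1. If $\mu$ is unbounded on $\mathcal H$, the problem is NP-hard to approximate within some constant greater than 1.
2. If $\mu$ is bounded and $\mathcal H$ contains the idle loop, the idle edge, or all double cliques, the problem has a quasi-polynomial time approximation scheme. It has no PTAS under the randomized Exponential Time Hypothesis (ETH).
3. In all remaining cases the problem has a PTAS.

For any fixed matrix of weights on pairs of clusters, the two idle patterns are the only obstacles to a PTAS (Corollary 17).

The algorithms do not need the flow matrix to come from a pattern. Let $d_u=\sum_vA_{uv}$, and put
$$w_v=\max_u\frac{A_{uv}}{\max(d_u,d_v)},\qquad \kappa=\sum_v w_v,$$
with $w_v=0$ for isolated $v$. For polynomially bounded integer flows and every metric, we find a $(1+\epsilon)$-approximate assignment in time $\exp(\kappa^2\epsilon^{-3}\log^{O(1)}n)$ (Theorem 8).

The parameter $\kappa$ plays the role of the number of clusters. It is at most $2k$ for $k$ clusters with arbitrary weights. For a graph it is at most $\sum_{d_v>0}1/d_v$. So it is at most $k$ if the minimum degree is $n/k$, and at most $2k$ if the independence number is $k$. If $\sum_v1/(d_v+1)$ and the VC dimension of the neighborhoods are both bounded, we obtain a PTAS (Theorem 10). Under ETH, neither of these two hypotheses can be dropped.

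All our algorithms are randomized. We do not improve the running times for the previously known special cases, and we do not treat squared Euclidean distance.

**Related work.** The scheme of [8] extends Indyk's scheme for two clusters [14], which uses the Metric Max Cut scheme of [9]. Much faster algorithms for this objective are now known [15]. With an unbounded number of clusters it is APX-hard [11, 5]. Metric cut problems with size constraints are treated in [7].

Queyranne [24] showed that metric quadratic assignment has no constant factor approximation unless P = NP. Hassin, Levin and Sviridenko [12] studied particular families of flow graphs. Closest to our algorithms are the quasi-polynomial algorithm of Arora, Frieze and Kaplan [2], which builds on the exhaustive sampling of [3], and the matrix approximations of Frieze and Kannan [10]. For quadratic assignment these methods have additive error $\epsilon n^2\,\mathrm{diam}(V)$. The optimum can be arbitrarily smaller than this, even for two cliques, and one misplaced vertex can cost more than the whole optimum.

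We deal with this by giving each vertex an *anchor*, a rough guess of its location. Anchors generalize the cluster representatives of [14, 8], and every error is charged to the distances from the anchors. To find them we combine a stopped random walk with filtering [17] and correlated sampling [16]. Our rounding merges matchings and cuts long cycles, as in [2]. The new step reconnects the pieces so that no vertex is left unmatched or sent far from its anchor. The use of exact matching for several simultaneous objectives follows [22]. The reduction for double cliques draws on the blocks of $\sqrt n$ variables in [1] and on the encoding of linear equations in [20].

## 2 Preliminaries

Throughout, $A\neq0$ has zero diagonal and integer entries bounded by $n^{O(1)}$, and $n$ is sufficiently large. We fix an optimal bijection $\pi^*$, of cost $\mathrm{opt}$. To *guess* an object means to try all possibilities and keep the best final solution. Constant success probabilities can be amplified by repetition. We ignore numerical precision, since inverse polynomial accuracy always suffices.

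We identify bijections with permutation matrices. For $f:U\times V\to\mathbb R$ and a doubly stochastic matrix $z$, put $f(z)=\sum_{u,x}f(u,x)z_{ux}$. Thus $f(\pi)=\sum_uf(u,\pi u)$.

### 2.1 Tools

We use the Caro–Wei bound: a graph has an independent set of size at least $\sum_u1/(d_u+1)$. We also use the following results.

**Theorem 1 ([19], see also [22]).** Let a bipartite graph carry a constant number of polynomially bounded integer weight functions. In randomized polynomial time one can find, for every vector of total weights attained by a perfect matching, one perfect matching that attains it.

**Theorem 2 ([13]).** Let a family of subsets of an $s$-element set have VC dimension at most $k$ and pairwise symmetric differences at least $\zeta s$. Then it has at most $e(k+1)(2e/\zeta)^k$ members.

**Theorem 3 ([4]).** If a hereditary class of simple graphs omits some bipartite graph, some co-bipartite graph and some split graph, then the closed neighborhoods of its graphs have bounded VC dimension.

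### 2.2 Anchors

**Definition:** An *anchoring* assigns a point $a_u\in V$ to each vertex $u$, with repetitions allowed. Given an anchoring, put $\rho(u,x)=d_u\,\delta(x,a_u)$ and $c_0=\sum_{\{u,v\}}A_{uv}\delta(a_u,a_v)$.

We want an anchoring with few distinct anchors for which $\rho(\pi^*)$ is comparable to $\mathrm{opt}$.

**Lemma 4.** Suppose we are given $L\ge2$, a measure $\nu$ on $U$ of total mass at most $L$, and a probability distribution $p_u\le\nu$ for each non-isolated $u$. Put $r_u=\sum_vp_u(v)\delta(\pi^*u,\pi^*v)$. In time $n^{O(L\log L)}$ we can generate a list of anchorings which, with probability at least $4/5$, contains one with at most $2L$ distinct anchors and $\rho(\pi^*)\le60\sum_ud_ur_u$.

**Proof:** Scan the closed balls with center $\pi^*u$ and radius $2r_u$ in order of increasing radius. Keep each ball that is disjoint from those already kept. By Markov's inequality, the preimage of each ball under $\pi^*$ has $\nu$-mass at least $1/2$. So the set $\Gamma$ of kept centers has size at most $2L$. Every non-isolated $u$ has $\pi^*u$ within $4r_u$ of $\Gamma$.

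Draw one independent sequence $v_1,v_2,\dots$ from $\nu/\nu(U)$. Vertex $u$ accepts $v_i$ with probability $p_u(v_i)/\nu(v_i)$. The first vertex $v(u)$ that it accepts has distribution $p_u$. Let $a_u$ be the point of $\Gamma$ nearest to $\pi^*v(u)$. Then
$$\delta(\pi^*u,a_u)\le2\delta(\pi^*u,\pi^*v(u))+4r_u,$$
and the right side has expectation $6r_u$. So the bound on $\rho(\pi^*)$ holds with probability at least $9/10$. Isolated vertices get an arbitrary anchor in $\Gamma$.

With probability at least $9/10$, every non-isolated vertex accepts one of the first $\lceil L\ln(10n)\rceil$ samples. It then suffices to guess $\Gamma$ and, for each of these samples, the point of $\Gamma$ nearest to its image. There are $n^{O(L\log L)}$ possibilities. □

**Lemma 5.** Let $\lambda=\lfloor\log_2\max_ud_u\rfloor+1$. The input of Lemma 4 can be computed in polynomial time with the following parameters.

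(i) For every $A$: $L=2\lambda\kappa$ and $\sum_ud_ur_u\le2\lambda\cdot\mathrm{opt}$.

(ii) If all entries of $A$ are at most $k$ and $\sum_u1/(d_u+1)\le k$: $L=16k^4$ and $\sum_ud_ur_u\le4\cdot\mathrm{opt}$.

**Proof:** Fix $\Lambda\ge2$. Consider the walk that moves from $u$ to $v$ with probability $A_{uv}/d_u$, and stops after the first step with $d_v\le\Lambda d_u$. It makes at most $\lambda$ steps. Let $p_u$ be the distribution of its endpoint when it starts at $u$.

Start a mass $d_u$ of walks at each $u$. Let $m_j(v)$ be the mass that is at $v$ after $j$ steps and has not stopped. Then $m_0(v)=d_v$ and
$$m_{j+1}(v)=\sum_{u:\ 0<\Lambda d_u<d_v}\frac{m_j(u)}{d_u}A_{uv}.$$
By the triangle inequality along each walk,
$$\sum_ud_ur_u\le2\,\mathrm{opt}\cdot\sum_{j<\lambda}\max_u\frac{m_j(u)}{d_u}.$$

For (i), take $\Lambda=2$. By induction $m_j(v)\le d_v$. Each step ends the walk at $v$ with probability at most $2w_v$, so we may take $\nu(v)=2\lambda w_v$. (Considering a vertex of maximum degree shows that $\kappa\ge1$, so $L\ge2$.)

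For (ii), take $\Lambda=4k^2$. The hypothesis gives
$$|\{u:d_u\le t\}|\le k(t+1)\le2kt\qquad\text{for }t\ge1.\tag{1}$$
Hence the entries $A_{uv}$ in the recurrence sum to at most $2k^2d_v/\Lambda=d_v/2$, and so $m_j(v)\le2^{-j}d_v$. A step from $u$ can end the walk at $v$ only if $d_u\ge d_v/\Lambda$, and then does so with probability at most $k/d_u$. Degrees grow geometrically along a walk. So we may take $\nu(v)=2k\Lambda/d_v$ for non-isolated $v$, and the total mass is at most $4k^2\Lambda=16k^4$. □

## 3 A Quasi-Polynomial Scheme for Metric Assignment

Order $U$ by non-decreasing degree. Let $B_{uv}=A_{uv}$ if $v$ precedes $u$, and $B_{uv}=0$ otherwise. Then $B_{uv}\le w_vd_u$. Given an anchoring and a doubly stochastic $z$, define
$$g(v,y)=\sum_uB_{uv}\big(\delta(a_u,y)-\delta(a_u,a_v)\big),\qquad h_z(u,x)=\sum_{v,y}B_{uv}z_{vy}\big(\delta(x,y)-\delta(a_u,y)\big).$$
The triangle inequality gives $|g|\le\rho$ and $|h_z|\le\rho$ pointwise. For every bijection,
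$$\mathrm{cost}(\pi)=c_0+g(\pi)+h_\pi(\pi).\tag{2}$$
The algorithm estimates the table $h_{\pi^*}$, which makes (2) linear.

Two vertices have the same *type* if they have the same anchor and the same value of $\lfloor\log_2d_u\rfloor$. The isolated vertices form one more type. If $u$ and $u'$ have the same type, then $\rho(u',x)\le2\rho(u,x)$ for all $x$. Let $T$ be the number of types. For an accuracy $\eta\in[1/n,1]$ and a large constant $C$, put
$$\theta=\eta^3/(CT\log^4n).$$
A vertex $v$ is *heavy* if $w_v>\theta$.

1. Guess an anchoring from the list given by Lemmas 4 and 5(i).

2. Put each vertex $v$ in a set $Z$ independently with probability $q_v=\min(1,w_v/\theta)$. Abort if $|Z|>10\kappa/\theta$. Guess $\pi^*$ on $Z$, which contains every heavy vertex. Compute
$$\hat h(u,x)=\sum_{v\in Z}\frac{B_{uv}}{q_v}\big(\delta(x,\pi^*v)-\delta(a_u,\pi^*v)\big).$$

3. Guess $\rho_{\max}=\max_u\rho(u,\pi^*u)$ and put $\phi=g+\hat h+2\eta\rho$. Find a doubly stochastic $z$ that minimizes $\phi(z)+15\eta\rho(z)$ subject to these linear constraints:
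   - $h_z\le\hat h+\eta\rho$ pointwise;
   - $z_{v,\pi^*v}=1$ for every heavy $v$;
   - $z_{ux}=0$ whenever $\rho(u,x)>\rho_{\max}$.

4. Let $N=2^j$ be the least power of two that is at least $56\eta^{-2}\ln n$. Write $z$ as a convex combination of bijections, and draw $N$ of them independently. Merge them in pairs along a complete binary tree. Output the bijection $\pi$ at the root.

To *merge* two bijections $\sigma_0,\sigma_1$, put $\gamma=\eta/(10j)$ and $q=\lceil1/\gamma\rceil$. View each point $x$ as an arc from $\sigma_0^{-1}x$ to $\sigma_1^{-1}x$. The arcs form disjoint cycles on $U$.

Divide each cycle of length at least $q$ into blocks of between $q$ and $2q-1$ consecutive vertices. Mark one uniformly random vertex in each block. The marks cut these cycles into paths of at most $4q$ arcs. Now identify all marked vertices of the same type. The paths become the arcs of a directed multigraph on at most $T$ nodes, in which every in-degree equals the out-degree. Decompose this multigraph into simple cycles. A *bundle* is the set of original arcs in one such cycle, or in one original cycle of length less than $q$. Each bundle has at most $4qT$ arcs.

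Toss a fair coin for each bundle. According to the coin, all points of the bundle propose to their tails, or all propose to their heads. Each unmarked vertex takes the point that proposes to it. For each type, the marked vertices are matched arbitrarily to the points that proposed to marked vertices of that type.

## 4 Analysis of the Assignment Algorithm

**Lemma 6.** Step 4 outputs a bijection $\pi$. The matrix $P_{ux}=\Pr[\pi u=x]$ satisfies (a) and (b), and $\pi$ satisfies (c).

(a) For every type $S$ and point $x$, $\sum_{u\in S}P_{ux}=\sum_{u\in S}z_{ux}$.

(b) $P\ge(1-\eta)z$ entrywise.

(c) Suppose that $|f(v,y)|\le b_v$, that $\sum_vb_v\le1$, and that $b_v\le\theta$ for every non-heavy $v$. Then $|f(\pi)-f(z)|\le\eta$ with probability at least $1-n^{-5}$.

**Proof:** Consider one merge, with output $\sigma$. The two arcs at an unmarked vertex lie in the same bundle, so that vertex receives exactly one proposal. A bundle enters the marked vertices of a type as often as it leaves them. So the number of proposals these vertices receive does not depend on the coins. When all points propose to their tails, it equals the number of these vertices. Hence $\sigma$ is a bijection.

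Each point proposes to either end of its arc with probability $1/2$, whatever the marks are. It is assigned to a vertex of the type it proposed to. Each vertex is marked with probability at most $\gamma$. Therefore $E[\sigma]$ has the same sums over types as $(\sigma_0+\sigma_1)/2$, and $E[\sigma]\ge(1-\gamma)(\sigma_0+\sigma_1)/2$. Induction over the $j$ levels proves (a) and (b).

For (c), Hoeffding's inequality shows that the average of $f$ over the leaves is within $\eta/2$ of $f(z)$, except with probability $2n^{-7}$. In each merge, heavy vertices lie on cycles of length one. They are never marked and never move.

The sum of $b_v$ over marked vertices is a sum of independent variables in $[0,\theta]$, with mean at most $\gamma$. It exceeds $2\gamma$ with probability at most $e^{-\gamma/(3\theta)}$. Given the marks, the unmarked vertices contribute to $f(\sigma)-\frac12(f(\sigma_0)+f(\sigma_1))$ one term with a random sign for each bundle. These terms have absolute value at most $4qT\theta$, and their absolute values sum to at most 1. So their sum exceeds $\gamma$ in absolute value with probability at most $2e^{-\gamma^2/(8qT\theta)}$.

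We have $N\le n^3$ and $j=O(\log n)$. For large $C$, both probabilities are therefore below $n^{-10}$. Outside these events, each merge is within $5\gamma$ of the average of its two inputs. The total error is at most $\eta/2+5\gamma j=\eta$. □

**Lemma 7.** Fix any anchoring. Suppose that steps 3 and 4 are given $\pi^*$ on the heavy vertices, and a table $\hat h$ with $|\hat h-h_{\pi^*}|\le\eta\rho$ pointwise. Then they run in polynomial time, and
$$E[\mathrm{cost}(\pi)]\le\mathrm{opt}+19\eta\,\rho(\pi^*).$$

**Proof:** For the correct $\rho_{\max}$, the bijection $\pi^*$ is feasible in step 3. By (2),
$$\phi(z)+15\eta\rho(z)\le\mathrm{opt}-c_0+18\eta\rho(\pi^*).$$
By Lemma 6, the matrix $P'=P-(1-\eta)z$ is non-negative and has the same sums over types as $\eta z$. So $\sum_{u,x}P'_{ux}\rho(u,x)\le2\eta\rho(z)$. Since $|\phi|\le5\rho$, it follows that $E[\phi(\pi)]\le\phi(z)+15\eta\rho(z)$.

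For each pair $(u,x)$ with $\rho(u,x)>0$, apply Lemma 6(c) to
$$f(v,y)=B_{uv}\big(\delta(x,y)-\delta(a_u,y)\big)/\rho(u,x),\qquad b_v=B_{uv}/d_u\le w_v.$$
With probability at least $1-n^{-3}$ we get $h_\pi\le h_z+\eta\rho\le\hat h+2\eta\rho$ pointwise. In that event, $\mathrm{cost}(\pi)\le c_0+\phi(\pi)$.

Otherwise we still have $\mathrm{cost}(\pi)\le c_0+\phi(\pi)+2\rho(\pi)$. By Lemma 6(a) and the last constraint of step 3, always $\rho(\pi)\le2n\rho_{\max}\le2n\rho(\pi^*)$. So this event adds at most $4n^{-2}\rho(\pi^*)\le\eta\rho(\pi^*)$ to the expectation. □

**Theorem 8.** For every flow matrix with polynomially bounded integer entries, every metric and every $\epsilon\in(0,1)$, an assignment of cost at most $(1+\epsilon)\mathrm{opt}$ can be found in randomized time $\exp(\kappa^2\epsilon^{-3}\log^{O(1)}n)$.

**Proof:** Put $\eta=\epsilon/(5000\lambda)$. If $\eta<1/n$, trying all bijections meets the time bound. Otherwise, with probability $4/5$, step 1 tries an anchoring with $\rho(\pi^*)\le120\lambda\cdot\mathrm{opt}$ and $T=O(\lambda^2\kappa)$. Step 2 aborts with probability at most $1/10$.

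The estimate $\hat h(u,x)$ has mean $h_{\pi^*}(u,x)$. Its random terms have absolute value at most $\theta\rho(u,x)$, and its variance is at most $\theta\rho(u,x)^2$. By Bernstein's inequality, the hypothesis of Lemma 7 fails with probability at most $2n^2e^{-\eta^2/(3\theta)}=o(1)$.

When that hypothesis holds, the non-negative variable $\mathrm{cost}(\pi)-\mathrm{opt}$ has mean at most $\epsilon\cdot\mathrm{opt}/2$, and Markov's inequality gives the guarantee. The running time is dominated by the $n^{O(\kappa/\theta)}$ guesses in step 2. □

## 5 A PTAS for Flows of Bounded VC Dimension

**Definition:** A flow matrix is *$k$-simple* if its entries are at most $k$, if $\sum_u1/(d_u+1)\le k$, and if for each $t\ge1$ the sets $\{v:A_{uv}\ge t\}$, $u\in U$, have VC dimension at most $k$.

In this section $O(\cdot)$ hides factors that depend only on $k$. A *constant* may also depend on the accuracy $\eta\in(0,1)$. Given an anchoring, put
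$$\ell(u,x)=\sum_vA_{uv}\big(\delta(x,a_v)-\delta(a_u,a_v)\big),$$
$$K_{uv}(x,y)=\delta(x,y)-\delta(x,a_v)-\delta(a_u,y)+\delta(a_u,a_v).$$
Then $|\ell|\le\rho$, and
$$\mathrm{cost}(\pi)=c_0+\ell(\pi)+Q(\pi),\qquad\text{where }Q(\pi)=\sum_{\{u,v\}}A_{uv}K_{uv}(\pi u,\pi v).\tag{3}$$
The kernel $K_{uv}$ depends on $u,v$ only through their anchors. It is 2-Lipschitz in each argument, and
$$|K_{uv}(x,y)|\le2\min\{\delta(x,a_u),\delta(y,a_v)\}.\tag{4}$$

The algorithm is as follows.

1. Using Lemmas 4 and 5(ii), guess an anchoring with a set $\Gamma$ of $O(1)$ anchors and $\rho(\pi^*)\le240\cdot\mathrm{opt}$.

2. Among the numbers $2^i\rho(u,x)$ with $0\le i\le\lceil\log_2n\rceil$, guess $W$ such that $\rho(\pi^*)\le W\le2\rho(\pi^*)$. Allow only the pairs $(u,x)$ with $\rho(u,x)\le W$. If $W=0$, output any allowed bijection. It is optimal by (3) and (4).

3. Compute the functions $\alpha_i,\beta_i$ of Lemma 9 below. Round their values, and those of $\ell/W$ and $\rho/W$, down to multiples of $n^{-2}$.

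4. Using Theorem 1, find one allowed bijection for each attainable vector of rounded totals. Output the best one.

**Lemma 9.** Let $A$ be $k$-simple. In polynomial time we can compute a constant number of functions $\alpha_i,\beta_i:U\times V\to[-1,1]$ and coefficients $\omega_i$, bounded by a constant, with the following properties. Every bijection has $|\alpha_i(\pi)|,|\beta_i(\pi)|\le1$. Every bijection with $\rho(\pi)\le2W$ satisfies
$$\Big|Q(\pi)-W\sum_i\omega_i\,\alpha_i(\pi)\beta_i(\pi)\Big|=O(\eta)W.$$

**Proof:** Rank the vertices by non-decreasing degree. Let $L_j$ consist of those of rank at most $2^j$, and let $U_j=L_j\setminus L_{j-1}$ be the $j$th *layer*. Then $Q=\sum_jQ_j$, where
$$Q_j(\pi)=\sum_{u\in U_j}\sum_{v\in L_j}A'_{uv}K_{uv}(\pi u,\pi v).$$
Here $A'_{uv}=A_{uv}/2$ if $v\in U_j$, and $A'_{uv}=A_{uv}$ otherwise. When discussing layer $j$ we write $s=2^j$.

If every $u\in U_j$ has $d_u\ge s/\eta$, then (4) gives $|Q_j(\pi)|\le2k\eta\sum_{u\in U_j}\rho(u,\pi u)$. All such layers together contribute $O(\eta)W$, and we discard them.

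If a layer $j\ge2$ remains, then the $s/4$ vertices of $U_{j-1}$ have degree less than $s/\eta$. They contribute at least $\eta/8$ to $\sum_u1/(d_u+1)$. So at most $J=8k/\eta+2$ layers remain. Put $\xi=\eta/J$. It suffices to approximate each remaining $Q_j$ within $O(\xi)W$. We do this in four steps, with $\Delta=W/(\xi s)^2$.

*Truncating the kernel.* Truncate the values of $K_{uv}$ to $[-2\Delta,2\Delta]$. By (4), a term changes only if $\delta(\pi v,a_v)>\Delta$, and it changes by at most $2\delta(\pi u,a_u)$.

By (1), at most $2k\xi s$ non-isolated vertices have degree below $\xi s$. Among the vertices of larger degree, at most $2W/(\xi s\Delta)=2\xi s$ have $\delta(\pi v,a_v)>\Delta$. So at most $4k\xi s$ vertices $v$ are involved. Also by (1), every non-isolated $u\in U_j$ has $d_u\ge s/(4k)$. The total change is therefore at most $32k^3\xi\rho(\pi)=O(\xi)W$.

*Reducing the point set.* Put $r=\xi^3\Delta$. If $x$ is within distance $r$ of $\Gamma$, let $\bar x$ be the nearest point of $\Gamma$. Otherwise call $x$ *remote* and put $\bar x=x$. Replacing each point $x$ by $\bar x$ changes the sum by at most $4ks^2r=O(\xi)W$.

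We count the remote points through their preimages under $\pi^*$. At most $ks$ preimages have degree less than $s$. At most $W/(sr)=s/\xi$ have degree at least $s$. Let $Y$ be the multiset consisting of the remote points and $s$ copies of each point of $\Gamma$. Then $|Y|/s$ is bounded by a constant. For every bijection and every $S\subseteq L_j$, the points $\overline{\pi u}$, $u\in S$, form a sub-multiset of $Y$.

*Grouping the rows.* For each $t\le k$, choose a maximal subfamily of the sets $\{v\in L_j:A_{uv}\ge t\}$ with pairwise symmetric differences at least $\xi^3s$. By Theorem 2 it has constant size. Replace each set by a nearest chosen one. This changes the sum by at most $2k\xi^3s^2\Delta=O(\xi)W$.

Split the vertices further by their anchors and by membership in $U_j$. The sum is now a combination, with coefficients $1$ or $1/2$, of a constant number $p$ of expressions
$$\sum_{u\in S}\sum_{v\in S'}M(\overline{\pi u},\overline{\pi v}).\tag{5}$$
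Here $S,S'\subseteq L_j$, and $M$ is a known $Y\times Y$ matrix with entries in $[-2\Delta,2\Delta]$.

*Reducing the rank.* Expression (5) is the bilinear form of $M$ on two 0/1 vectors of Euclidean length at most $\sqrt s$. Deleting all singular values of $M$ below $\xi^3\Delta s/p$ changes it by at most $\xi W/p$. The Frobenius norm of $M$ is at most $2\Delta|Y|$, so only a constant number of singular values remain.

Let $\sigma$ be one of them, with unit singular vectors $\psi,\psi'$. These vectors take equal values on copies of the same point. Put $\alpha(u,x)=\psi(\bar x)/\sqrt s$ for $u\in S$, and $\alpha(u,x)=0$ otherwise. Define $\beta$ in the same way from $\psi'$ and $S'$. By Cauchy–Schwarz, $|\alpha(\pi)|,|\beta(\pi)|\le1$. This singular value contributes $\sigma s\,\alpha(\pi)\beta(\pi)$, and $\sigma s\le2\Delta|Y|s$ is at most a constant times $W$. □

**Theorem 10.** For every fixed $k$, metric quadratic assignment with $k$-simple flow matrices has a randomized PTAS.

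**Proof:** For the correct guesses $\pi^*$ is allowed, so step 4 finds a bijection $\pi$ with the same rounded totals as $\pi^*$. Each of $\alpha_i$, $\beta_i$, $\ell/W$ and $\rho/W$ then differs by at most $1/n$ between $\pi$ and $\pi^*$. In particular $\rho(\pi)\le2W$, so Lemma 9 applies to both bijections. By (3), $\mathrm{cost}(\pi)\le\mathrm{opt}+O(\eta)W$ for large $n$. Since $W\le480\cdot\mathrm{opt}$, it suffices to take $\eta$ to be a small multiple of $\epsilon$. □

## 6 Hard Instances

The first two reductions use the fact that any symmetric choice of distances in $\{1,2\}$ is a metric. The *metric of a graph* has distance 1 on the edges and 2 on all other pairs.

**Lemma 11.** If $\mu$ is unbounded on a hereditary class $\mathcal H$, then Min-Sum $\mathcal H$-Partition is NP-hard to approximate within some constant greater than 1.

**Proof:** Petrank [23] proved the following for some $\gamma>0$. Given $3m$ elements and $t=O(m)$ triples of elements, it is NP-hard to distinguish the case that there are $m$ disjoint triples from the case that there are at most $(1-\gamma)m$.

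Suppose first that $\mathcal H$ contains arbitrarily many pairwise non-adjacent looped vertices. We use the standard reduction to partition into triangles. For each triple, create a central triangle with one corner for each of its elements. For each corner, add two adjacent vertices, and join both to that corner and to its element. Take the metric of the resulting graph, which has $N=3m+9t$ vertices, and $N/3$ looped clusters of size three.

A set of $m$ disjoint triples gives a partition into triangles, of cost $N$. Conversely, in a partition of cost at most $(1+\beta)N$, the clusters that are triangles cover all but $3\beta N$ vertices. A gadget whose nine new vertices are all covered uses all three of its elements or none of them. So there are disjoint triples that cover all but $12\beta N$ elements. For a small constant $\beta$ this separates the two cases.

Otherwise there are arbitrarily large loopless private sets $u_1,\dots,u_m$, with private neighbors $v_1,\dots,v_m$. By Ramsey's theorem we may assume that the $v_i$ form a clique or an independent set, and that all or none of them are looped. By heredity, one of these four patterns belongs to $\mathcal H$ for every $m$.

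Put $q=m^2$. Take one point for each triple and $q$ points for each element. A triple is at distance 1 from the points of its elements, and all other distances are 2. Give each $v_i$ size 1 and each $u_i$ size $3q$, adding the remaining $t-m$ to $u_1$.

A set of $m$ disjoint triples gives cost at most $3mq+2t+m^2$. In the other case, any $m$ triples leave at least $\gamma m$ elements uncovered, so every partition costs at least $(3+\gamma)mq-2m$. □

**Lemma 12.** Under ETH, the problem for the idle loop or for the idle edge has no polynomial time $(2-\epsilon)$-approximation, for any $\epsilon>0$.

**Proof:** Manurangsi [18] proved that under ETH no polynomial time algorithm distinguishes graphs with a clique of a given size $s$ from graphs in which every $s$ vertices induce density $o(1)$. Take the metric of such a graph. Give the loop size $s$, or give each end of the edge size $\lfloor s/2\rfloor$. The isolated vertex takes the remaining points. In the first case, all charged pairs can have distance 1. In the second, their average distance is $2-o(1)$. □

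**Lemma 13.** Under ETH, the problem for the class of double cliques has no PTAS, even when all sizes are 1.

**Proof:** By the quasi-linear PCP theorem [6] and the linear-size reductions of [21], ETH implies the following for some constants $d\ge2$ and $\gamma>0$. The maximum cut of a graph with $n_0$ vertices and degrees at most $d$ cannot be estimated within $\gamma n_0$ in time $2^{O(\sqrt{n_0})}$.

Introduce a *left* variable $x_i\in\{\pm1\}$ for each vertex. For each edge $j=\{i,i'\}$, introduce a *right* variable $y_j$ and the equations $x_iy_j=1$ and $x_{i'}y_j=-1$. Write each equation as $x_iy_j=s_{ij}$. The least number $D$ of violated equations equals the least number of uncut edges.

*Blocks.* Let $b$ be the square root of the number of variables, rounded up, and put $m=32d^2b$. We place the variables in $m$ left and $m$ right blocks of size at most $b$, so that each pair of blocks carries at most one equation. This can be done greedily.

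- First place the left variables. Each avoids the at most $b$ full blocks and the at most $d^2$ blocks that contain a variable sharing a neighbor with it.
- Then place the right variables. Each avoids the full blocks and the at most $d^2b$ blocks already joined by an equation to the block of one of its neighbors.

Pad all blocks to size $b$. Call $(\alpha,\beta)\in[m]^2$ *occupied* if it carries an equation, and *free* otherwise. Each block lies in at most $db\le m/32$ occupied pairs.

*A rigid matrix.* For each free pair, independently set $\chi_{\alpha\beta}=1$ with probability $1/4$, and $\chi_{\alpha\beta}=-1$ otherwise. A *mismatch* of a permutation $\Pi$ of $[m]^2$ is a free pair $e$ such that $\Pi e$ is free and $\chi_{\Pi e}\ne\chi_e$. With probability $1-o(1)$, the following hold for all permutations $p,q$ of $[m]$.

(R1) If $p$ and $q$ together move $t$ indices, then $(\alpha,\beta)\mapsto(p\alpha,q\beta)$ has at least $tm/32$ mismatches.

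(R2) The map $(\alpha,\beta)\mapsto(q\beta,p\alpha)$ has at least $m^2/32$ mismatches.

To prove (R1), note that the map moves at least $tm/2$ pairs, of which at most $tm/32$ are occupied. Its cycles contain at least $tm/6$ disjoint couples $\{e,\Pi e\}$. At least $tm/8$ of these consist of two free pairs. They are mismatches independently with probability $3/8$. By Hoeffding's inequality, (R1) fails for this map with probability at most $e^{-tm/256}$. There are at most $(2m^2)^t$ such maps, so a union bound applies.

A map in (R2) fixes at most $m$ pairs. The same argument, with $m^2/8$ couples and $(m!)^2$ maps, proves (R2). With probability $1-o(1)$, we also have at most $0.3m$ entries equal to 1 in each row and column of $\chi$.

*The instance.* Let $U_1,U_2,V_1,V_2$ be copies of $[m]\times\{\pm1\}^b$, and put $N=m2^b$. The coordinates of a sign vector are indexed by the variables of its block. Define sign matrices $\Phi$ on $U_1\times U_2$ and $\Phi'$ on $V_1\times V_2$ by giving their entries at $((\alpha,\sigma),(\beta,\tau))$:

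- If $(\alpha,\beta)$ is free, both entries are $\chi_{\alpha\beta}$.
- If it carries the equation $x_iy_j=s_{ij}$, then $\Phi=\sigma_i\tau_j$ and $\Phi'=s_{ij}\sigma_i\tau_j$.

The two matrices have the same number $E$ of positive entries.

The flow graph has cliques on $U_1$ and $U_2$, and a cross edge wherever $\Phi=1$. Each vertex has at most $(0.3+1/32)N\le N/3$ cross edges. Distances inside $V_1$ and inside $V_2$ are 1. A distance between $V_1$ and $V_2$ is 12 if $\Phi'=1$, and 13 otherwise. This is a metric.

*The optimum.* Call a bijection *pure* if it maps $U_1$ onto $V_1$ or onto $V_2$. Every bijection can be made pure by exchanging $t\le N/2$ pairs of vertices. Before the exchange, at least $2t(N-t)+E-2tN/3\ge E+tN/3$ edges run between $V_1$ and $V_2$. Afterwards exactly $E$ do.

Write each distance as 12 times the indicator of crossing, plus a remainder in $\{0,1\}$. The exchange saves at least $4tN$ on the first part and loses at most $4tN$ on the second. So some optimum is pure.

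For a pure $\pi$, let $4^bD(\pi)$ be the number of pairs in $U_1\times U_2$ at which $\Phi$ differs from the entry of $\Phi'$ at the image pair. Half of these pairs have $\Phi=1$, so
$$\mathrm{cost}(\pi)=N(N-1)+12E+4^bD(\pi)/2.$$
We claim that $\min_\pi D(\pi)=D$. Given an optimal assignment to the variables, multiply each sign vector coordinatewise by the values assigned to its block. This bijection has $D(\pi)=D$.

Conversely, suppose that $\pi$ maps $U_1$ onto $V_1$. For each vertex of $U_1$, join its block to the block of its image. This gives a $2^b$-regular bipartite multigraph, which decomposes into $2^b$ perfect matchings. Choose one uniformly at random, and independently do the same for $U_2$. We obtain a uniformly distributed representative of each block, and their images define permutations $p,q$ of the blocks. The expected number of disagreements between representatives is $D(\pi)$.

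Assign to each variable in a fixed block the product of its coordinates in the representative and in the image of the representative. Assign the other variables arbitrarily. An equation between fixed blocks is violated exactly when the representatives disagree. If $t$ blocks are moved, at most $tm/32$ equations touch them, and (R1) supplies at least that many disagreements on free pairs. So there are always at least $D$ disagreements. If $\pi$ maps $U_1$ onto $V_2$, the same choice of representatives and (R2) give $D(\pi)\ge m^2/32\ge D$. This proves the claim.

The optimum is $O(N^2)=O(4^bn_0)$. Hence a $(1+\epsilon)$-approximation determines $D$ within $O(\epsilon n_0)$. Since $N=2^{O(\sqrt{n_0})}$, a PTAS contradicts ETH. □

## 7 The Classification

It remains to show that our algorithms cover every class to which Section 6 does not apply.

**Lemma 14.** The flow graph of an instance with pattern $H$ has $\kappa\le8\mu(H)(\log_2n+1)$.

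**Proof:** For non-isolated $v$, let $f(v)$ be a neighbor of least degree. Then $1/w_v=\max(d_v,d_{f(v)})$. For a power of two $b$, let $S$ be the set of $v$ with $b\le1/w_v<2b$. Draw an arc from each $v\in S$ to the other members of $S$ that are adjacent to $v$ or to $f(v)$. Out-degrees are less than $4b$, so some $|S|/(8b)$ members of $S$ span no arc.

These members are pairwise non-adjacent, and $f(v)$ is adjacent to none of them except $v$. They are therefore copies of distinct vertices of $H$, which form a private set. Thus $\sum_{v\in S}w_v\le|S|/b\le8\mu(H)$. Summing over $b$ completes the proof. □

The next lemma allows positive integer weights on the edges of the pattern.

**Lemma 15.** Consider instances whose patterns have no induced idle loop or idle edge. They admit a randomized PTAS in each of the following cases.

(i) The patterns come from a hereditary class that has bounded $\mu$ and omits some double clique.

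(ii) The pattern and its weights are fixed.

**Proof:** Since there is no idle loop, every loopless vertex is adjacent to every looped vertex. Since there is no idle edge, the loopless vertices induce a complete multipartite graph. Let $U^1$ and $U^0$ be the sets of copies of the looped and the loopless vertices. The flow graph on $U^0$ is complete multipartite. Let $I$ be a largest part, or the empty set if $U^0$ is empty. Let $k$ be a constant that bounds the weights and $\mu$, and in case (ii) also the size of the pattern. Let $\eta$ be small in terms of $k$ and $\epsilon$.

Case 1: $|I|<(1-\eta)n$. Every vertex of $U^0$ has degree at least $\eta n$. The flow graph on $U^1$ has independence number at most $k$. By the Caro–Wei bound, $\sum_u1/(d_u+1)\le k+1/\eta$.

To bound the VC dimension, we count the traces of the rows on a set $X$ of $t$ vertices. In case (ii) there are at most $t+k$ traces for each threshold.

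In case (i), the patterns induced by looped vertices have bounded independence number and omit a co-bipartite graph, so Theorem 3 applies to them. By the Sauer–Shelah lemma, the rows in $U^1\setminus X$ give $t^{O(1)}$ traces. A row in $U^0\setminus X$ gives $X$ minus one part, so there are at most $t+1$ such traces. The rows in $X$ give at most $t$ more.

In both cases the total is less than $2^t$ for a suitable constant $t$. So the VC dimension is bounded, and Theorem 10 applies.

Case 2: $|I|\ge(1-\eta)n$. We apply Lemma 7. Put $S=U\setminus I$, which we may assume is non-empty. Vertices of $S$ have degree between $n/2$ and $2k|I|$. Vertices of $I$ have degree at most $k|S|<n/2$. Every edge meets $S$, so $w_v\le2k/n$ for all $v$.

Let $\Sigma=\sum_{u\in S,\,v\in I}\delta(\pi^*u,\pi^*v)\le\mathrm{opt}$. Guess a point $a\in\pi^*(S)$ with $\sum_{v\in I}\delta(a,\pi^*v)\le\Sigma/|S|$, and make it the anchor of every vertex. Averaging the triangle inequality over $\pi^*(I)$ gives $\sum_{u\in S}\delta(\pi^*u,a)\le2\Sigma/|I|$. Hence $\rho(\pi^*)\le5k\cdot\mathrm{opt}$. There are $O(\log n)$ types, so no vertex is heavy.

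For $u\in I$ we have $h_{\pi^*}(u,x)=0$, because all neighbors of $u$ have larger degree. For $u\in S$, the terms of $h_{\pi^*}(u,x)$ with $v\in S$ total at most $2k\eta\rho(u,x)$ in absolute value, and we drop them.

The remaining terms form a sum over the points $y\in V$, in which each term has absolute value at most $2k\rho(u,x)/n$. By Hoeffding's inequality, a uniform sample of $O(k^2\eta^{-2}\log n)$ points estimates all these sums within $\eta\rho(u,x)$, with high probability.

To evaluate the terms of a sampled point $y$, we need only know whether its preimage lies in $I$ and, if so, the column of $A$ at that preimage. The set $I$ has at most $k$ distinct columns. So there are only polynomially many guesses for the whole sample. Lemma 7, with accuracy $3k\eta$, gives expected cost $(1+O(k^2\eta))\mathrm{opt}$. □

**Theorem 16.** Let $\mathcal H$ be a hereditary class of patterns.

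1. If $\mu$ is unbounded on $\mathcal H$, then Min-Sum $\mathcal H$-Partition is NP-hard to approximate within some constant greater than 1.
2. If $\mu$ is bounded, then a $(1+\epsilon)$-approximation can be found in randomized time $\exp(\epsilon^{-3}\log^{O(1)}n)$. If moreover $\mathcal H$ contains the idle loop, the idle edge, or all double cliques, then there is no PTAS under ETH.
3. If $\mu$ is bounded and $\mathcal H$ omits the idle loop, the idle edge and at least one double clique, then there is a randomized PTAS.

**Proof:** Part 1 is Lemma 11. Part 2 follows from Theorem 8 and Lemmas 12, 13 and 14. Part 3 is Lemma 15(i). □

**Corollary 17.** Fix a symmetric non-negative rational $k\times k$ matrix $M$. Consider partitioning a metric space into $k$ clusters of given non-negative sizes, where a pair $x\in C_i$, $y\in C_j$ costs $M_{ij}\delta(x,y)$. This problem always has a randomized quasi-polynomial time approximation scheme. It has a randomized PTAS unless there are indices $i,a,b$ with
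$$M_{ii}=M_{ia}=M_{ib}=0<M_{ab}.$$
If there are such indices, then under ETH it has no polynomial time $(2-\epsilon)$-approximation, for any $\epsilon>0$.

**Proof:** Scale $M$ to an integer matrix. A vertex in a cluster of size $n_j$ has $w_v\le2/n_j$. So $\kappa\le2k$, and Theorem 8 applies. The displayed condition says that the support of $M$ has an induced idle loop or idle edge. If it fails, apply Lemma 15(ii). If it holds, give size zero to all clusters outside that pattern and apply Lemma 12. □

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. CCC*, 2014.

[2] S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Programming*, 92, 2002.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.*, 58, 1999.

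[4] N. Bousquet, A. Lagoutte, Z. Li, A. Parreau, and S. Thomassé. Identifying codes in hereditary classes of graphs and VC-dimension. *SIAM J. Discrete Math.*, 29, 2015.

[5] V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *Proc. SODA*, 2021.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

[7] W. Fernandez de la Vega, M. Karpinski, and C. Kenyon. Approximation schemes for metric bisection and partitioning. In *Proc. SODA*, 2004.

[8] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, and Y. Rabani. Polynomial time approximation schemes for metric min-sum clustering. ECCC Report TR02-025, 2002.

[9] W. Fernandez de la Vega and C. Kenyon. A randomized approximation scheme for metric MAX-CUT. In *Proc. FOCS*, 1998.

[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

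[11] V. Guruswami and P. Indyk. Embeddings and non-approximability of geometric problems. In *Proc. SODA*, 2003.

[12] R. Hassin, A. Levin, and M. Sviridenko. Approximating the minimum quadratic assignment problems. *ACM Trans. Algorithms*, 6, 2009.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

[14] P. Indyk. A sublinear time approximation scheme for clustering in metric spaces. In *Proc. FOCS*, 1999.

[15] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

[16] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49, 2002.

[17] J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Inform. Process. Lett.*, 44, 1992.

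[18] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *Proc. STOC*, 2017.

[19] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[20] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *Proc. SODA*, 2014.

[21] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43, 1991.

[22] C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, 2000.

[23] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4, 1994.

[24] M. Queyranne. Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems. *Oper. Res. Lett.*, 4, 1986.
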